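\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\hinf[1]{\lVert\mathcal{T}(#1)\rVert_{\mathcal{H}_\infty}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp Robustness Margins for Risk-Sensitive Linear Quadratic Gaussian Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk-sensitive linear quadratic Gaussian controller designed for a level $\gamma$ has a closed-loop $\mathcal{H}_\infty$ norm strictly below $\gamma$. Policy optimization depends on this margin to absorb learning errors. This paper determines how small the margin can be. For a plant of order $n$ with optimal attenuation level $\gamma_\infty$, the norm is shown to be at most $\gamma\tanh(2n\artanh(\gamma_\infty/\gamma))$. This is the exact worst case for every $n$ and every ratio $\gamma_\infty/\gamma$. In addition, over plants of all orders, the smallest relative margin is $\kappa^{-(2/\pi)\arcsin(\gamma_\infty/\gamma)+o(1)}$, where $\kappa$ bounds the Riccati solution relative to the state weight. It follows that the linear quadratic regulator is $\mathcal{H}_\infty$-optimal up to the factor $\min\{2n,\pi^{-1}\log\kappa+O(1)\}$, where neither $2n$ nor $\pi^{-1}$ can be lowered. Finally, warm-starting from optimal gains while decreasing $\gamma$ is shown to need exponentially many stages in the worst case, and the exact base is identified.
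\end{abstract}
\begin{IEEEkeywords}
Risk-sensitive LQG, central $\mathcal{H}_\infty$ controller, robustness margin, policy optimization.
\end{IEEEkeywords}

\section{Introduction}

A controller that is learned on a simulator has to tolerate the difference between the simulator and the plant. Risk-sensitive linear quadratic Gaussian (LQG) control \cite{Jacobson,Whittle} provides such tolerance. Its optimal gain $K^*$ is also the saddle-point gain of a zero-sum dynamic game and the central, or minimum-entropy, $\mathcal{H}_\infty$ controller \cite{GloverDoyle,BasarBernhard,MustafaGlover}. In particular, $K^*$ belongs to the admissible set $\mathcal{W}$ of stabilizing gains whose closed-loop $\mathcal{H}_\infty$ norm is less than the design level $\gamma$.

This problem has become a benchmark for policy optimization (PO) under a robustness constraint. It was shown in \cite{ZhangHuBasar} that natural gradient and Gauss--Newton iterations stay in $\mathcal{W}$ and converge to $K^*$. Cui, Ba\c{s}ar, and Jiang \cite{CuiBasarJiang} studied a dual-loop PO algorithm whose updates are corrupted by errors. Their input-to-state stability analysis concerns errors small enough to keep the iterates in $\mathcal{W}$, and their simulations track the closed-loop norm against the threshold $\gamma$. For continuous-time plants, the authors of \cite{Pai} recently characterized the boundary of $\mathcal{W}$ and proved that the cost extends continuously to it. Thus the cost is not a barrier, and minimizing it does not obviously keep $K^*$ away from the constraint.

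Several other properties of the central controller are understood. The Kaftal--Larson--Weiss inequality and its extensions bound the $\mathcal{H}_2$ norm of central solutions in terms of the ratio of $\gamma$ to the optimal level $\gamma_\infty$ \cite{KLW,FFGK}. The achieved $\mathcal{H}_\infty$ norm is less regular: the monotonicity in $\gamma$ conjectured in \cite{MustafaGlover} was disproved in \cite{UshidaKimura}. In the risk-neutral case, $\mathcal{H}_\infty$ bounds for least-squares estimators were obtained in \cite{HassibiKailath}. However, we know of no result that quantifies, over all plants, how far below $\gamma$ the norm achieved by $K^*$ must lie.

\subsection{Contributions of this Paper}

We ask how deep inside the admissible set the target of the dual-loop algorithm lies. Suppose that the designer chooses a generous level, say $\gamma=2\gamma_\infty$, so that some gains satisfy the constraint with a relative margin of nearly one half. How much of that margin does $K^*$ retain? For plants of order $n$, the worst case turns out to be exactly $2/(9^n+1)$. For plants of any order whose Riccati solution is at most $\kappa$ times the state weight, it is $\kappa^{-1/3+o(1)}$.

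In general, the paper gives: 1) the exact worst-case margin for every $n$ and every $\gamma_\infty/\gamma$; 2) an explicit dimension-free margin with the optimal exponent; 3) the worst-case behavior of two natural ways of producing the initial admissible gain that PO requires, namely using the linear quadratic regulator (LQR) and decreasing $\gamma$ in stages.

\subsection{Organization of the Paper}

Section II recalls the control problem and defines the margin. Sections III and IV state the dimension-dependent and the dimension-free results. Section V applies them to the initialization of PO, Section VI gives an example, and Section VII concludes. All proofs are in the six appendices.

\subsection{Notations}

$|\cdot|$ is the Euclidean norm and $\norm{\cdot}$ is the induced norm. $X^T$ and $X^H$ are the transpose and the conjugate transpose of $X$; a star marks optimal quantities only. A matrix is stable if its spectral radius is less than $1$. The symbol $\preceq$ denotes the semidefinite order, whereas $\le$ between matrices or sequences is entrywise. Sequences in $\ell_2$ are indexed from $0$, $e_0=(1,0,0,\dots)$, and $\one$ has all entries equal to $1$. The coefficient of $z^k$ in a power series $f$ is $[z^k]f$. Logarithms are natural.

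\section{Preliminaries}

\subsection{Risk-Sensitive Control and the Admissible Set}

We use the formulation of \cite{CuiBasarJiang}. The plant is
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad y_t=Cx_t+Eu_t,
\end{equation}
with $x_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$, and $w_t\in\mathbb{R}^q$. Every plant in our statements satisfies the following assumption.

\begin{assumption}\label{ass}
$(A,B)$ is stabilizable, $Q:=C^TC\succ0$, $R:=E^TE\succ0$, $C^TE=0$, and $D\ne0$.
\end{assumption}

For the feedback $u_t=-Kx_t$, let $A_K:=A-BK$, $C_K:=C-EK$, and $\mathcal{T}(K):=C_K(zI-A_K)^{-1}D$. The optimal attenuation level and the admissible set are
\[
\gamma_\infty:=\inf_{A_K\text{ stable}}\hinf{K}>0,\qquad
\mathcal{W}:=\{K\mid A_K\text{ is stable},\ \hinf{K}<\gamma\}.
\]
A gain is evaluated through the Riccati equation
\begin{equation}\label{eq:ARE}
P=A_K^TUA_K+C_K^TC_K,\qquad U=P+PD(\gamma^2I-D^TPD)^{-1}D^TP.
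\end{equation}
We call a solution \emph{stabilizing} if $P\succ0$, $\gamma^2I-D^TPD\succ0$, and $A_K+DL$ is stable, where $L:=(\gamma^2I-D^TPD)^{-1}D^TPA_K$ is the worst-case disturbance gain. The generalized algebraic Riccati equation (GARE) is \eqref{eq:ARE} together with
\begin{equation}\label{eq:gain}
K=(R+B^TUB)^{-1}B^TUA.
\end{equation}
We rely on the following standard result \cite{BasarBernhard,Stoorvogel,ZhangHuBasar}.

\begin{lemma}\label{lm:standard}
A gain $K$ belongs to $\mathcal{W}$ if and only if \eqref{eq:ARE} has a stabilizing solution. The GARE has a stabilizing solution if and only if $\gamma>\gamma_\infty$. In each case the stabilizing solution is unique.
\end{lemma}

The stabilizing solution of the GARE is denoted by $(P^*,U^*,K^*)$. The gain $K^*$ is the risk-sensitive LQG gain, and we write $K^*(\gamma)$ when the level varies. Setting $U=P$ in the GARE gives the LQR solution $(P_{\rm LQR},K_{\rm LQR})$, and we put $K^*(\infty):=K_{\rm LQR}$.

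\subsection{Robustness Margin}

For $\gamma>\gamma_\infty$ and $K\in\mathcal{W}$, define
\begin{equation}
s:=\frac{\gamma_\infty}{\gamma}\in(0,1),\qquad
\Phi(K):=\artanh\frac{\hinf{K}}{\gamma},\qquad \Phi^*:=\Phi(K^*).
\end{equation}
The relative margin of $K$ is
\begin{equation}\label{eq:margin}
1-\frac{\hinf{K}}{\gamma}=\frac{2}{1+e^{2\Phi(K)}}\in\bigl[e^{-2\Phi(K)},\,2e^{-2\Phi(K)}\bigr].
\end{equation}
By the small-gain theorem, the loop remains stable under every stable mismatch $w=\Delta y$ with $\norm{\Delta}_{\mathcal{H}_\infty}<\gamma^{-1}\coth\Phi(K)$. The definitions give only $\artanh s\le\Phi^*<\infty$, which leads to the following problem.

\begin{problem}
Find the largest possible value of $\Phi^*$ for a given ratio $s$, in terms of either the order or the conditioning of the plant.
\end{problem}

\section{Robustness Margin in Terms of the State Dimension}

\subsection{Upper Bound}

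Let $K\in\mathcal{W}$, and let $(P,U)$ be the stabilizing solution of \eqref{eq:ARE}. Define
\begin{equation}\label{eq:F}
M:=I+\gamma^{-2}DD^TU,\quad F:=A_KM,\quad C_y:=C_KM,\quad C_w:=\gamma^{-1}D^TU.
\end{equation}
The matrix $F$ is stable (Lemma \ref{lm:identities}). Let $X_y$ and $X_w$ solve
\begin{equation}\label{eq:gramians}
F^TX_yF-X_y+C_y^TC_y=0,\qquad F^TX_wF-X_w+C_w^TC_w=0.
\end{equation}
These Gramians measure the two parts of the game cost. Along the loop $u_t=-Kx_t$, $w_t=Lx_t$, and with $\xi=A_Kx_0$, one has $\xi^TX_y\xi=\sum_{t\ge1}|y_t|^2$ and $\xi^TX_w\xi=\gamma^2\sum_{t\ge0}|w_t|^2$. Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the square roots of the eigenvalues of $X_y^{-1}X_w$. The next theorem is proved in Appendix B.

\begin{theorem}\label{thm:dim}
For every $K\in\mathcal{W}$,
\begin{equation}\label{eq:sum}
\artanh\sigma_1\le\Phi(K)\le2\sum_{k=1}^n\artanh\sigma_k.
\end{equation}
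If $K=K^*$, then $\sigma_1\le s$. Consequently,
\begin{equation}\label{eq:dim}
\hinf{K^*}\le\gamma\tanh(2n\artanh s)
=\gamma\,\frac{(\gamma+\gamma_\infty)^{2n}-(\gamma-\gamma_\infty)^{2n}}{(\gamma+\gamma_\infty)^{2n}+(\gamma-\gamma_\infty)^{2n}}.
\end{equation}
\end{theorem}

The plant enters \eqref{eq:dim} only through $n$ and $\gamma_\infty$. Inequality \eqref{eq:sum} also certifies a margin for any admissible iterate of PO, given the exact limit $P$ of the inner loop.

\begin{remark}
Inequality \eqref{eq:sum} is a hyperbolic analogue of the bound of Enns and Glover on an $\mathcal{H}_\infty$ norm by twice the sum of the Hankel singular values \cite{Enns,Glover}. Products of factors $(1+\sigma_k)/(1-\sigma_k)$ also occur in Green's error bound for balanced stochastic truncation \cite{Green}. From model reduction we borrow the device of diagonalizing two Gramians and removing one state at a time. The elementary factors in our proof are of Potapov type \cite{Potapov}, but they are constructed separately at each frequency.
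\end{remark}

\subsection{Sharpness}

A single plant can be nearly extremal at all levels away from $\gamma_\infty$. The construction is given in Appendix C.

\begin{theorem}\label{thm:dimsharp}
For every $n\ge1$ and $\varepsilon\in(0,1)$, there is a plant of order $n$ with $m=q=1$ such that
\[
\Phi^*\ge(2n-\varepsilon)\artanh s\qquad\text{for all }\gamma\text{ with }s\le1-\varepsilon.
\]
\end{theorem}

Hence, for each $n$ and $s$, the supremum of $\Phi^*$ equals $2n\artanh s$, and the infimum of the relative margin equals $2/\bigl(1+(\frac{1+s}{1-s})^{2n}\bigr)$. The extremal plants have $n$ real unstable modes on widely separated time scales, and each mode contributes $2\artanh s$.

\section{Dimension-Free Robustness Margin}

In this section, the restriction on the order is replaced by a restriction on
\[
\kappa:=\lambda_{\max}(Q^{-1}P^*)\ge1,
\]
a quantity that does not depend on the state coordinates.

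\subsection{Upper Bound}

\begin{theorem}\label{thm:cond}
For every plant and every $\gamma>\gamma_\infty$,
\begin{equation}\label{eq:cond}
\Phi^*\le\frac{\arcsin s}{\pi}\,\log\frac{8\kappa}{1-s^2}+3\artanh s.
\end{equation}
\end{theorem}

The proof is in Appendix D. By \eqref{eq:margin}, the theorem gives the explicit margin
\[
1-\frac{\hinf{K^*}}{\gamma}\ge\Bigl(\frac{1-s}{1+s}\Bigr)^3\Bigl(\frac{1-s^2}{8\kappa}\Bigr)^{\frac{2}{\pi}\arcsin s}.
\]
In particular, for fixed $s$, an exponentially small margin requires an exponentially large $\kappa$.

\subsection{Sharpness}

Let $\bar\Phi(\bar\kappa,\bar s)$ be the supremum of $\Phi^*$ over plants of all orders and all levels with $\kappa\le\bar\kappa$ and $s\le\bar s$. The following theorem, proved in Appendix E, shows that the exponent above is exact.

\begin{theorem}\label{thm:condsharp}
For every $\bar s\in(0,1)$,
\[
\lim_{\bar\kappa\to\infty}\frac{\bar\Phi(\bar\kappa,\bar s)}{\log\bar\kappa}=\frac{\arcsin\bar s}{\pi}.
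\]
The limit is unchanged if only plants with $m=q=1$ and nilpotent $A$ are allowed.
\end{theorem}

\begin{remark}
Bounding the growth of an analytic function by confining its values to a sector is classical, and is familiar from the Helson--Szeg\H{o} theory \cite{HelsonSzego}. In Appendix D the sector is replaced by a hyperbolic region, whose conformal map appears in \cite{Kanas}. The plants of Appendix E are delay lines built from the Hilbert matrix. The same exponent occurs for the finite sections $\mathbf{H}_N$ of the normalized Hilbert matrix: by \cite{FedeleGebert}, $\det(I+s\mathbf{H}_N)/\det(I-s\mathbf{H}_N)=N^{(\arcsin s)/\pi+o(1)}$. Our proof does not use this formula.
\end{remark}

\section{Initialization of Policy Optimization}

The dual-loop algorithm must start in $\mathcal{W}$. In \cite[Section V-B]{CuiBasarJiang}, a starting gain is obtained by identifying the plant and solving linear matrix inequalities. We analyze two alternatives that use policy iteration alone. Both corollaries are proved in Appendix F.

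\subsection{Starting from the LQR Gain}

\begin{corollary}\label{cor:lqr}
Let $\kappa_0:=\lambda_{\max}(Q^{-1}P_{\rm LQR})$. Then
\begin{equation}\label{eq:lqr}
\hinf{K_{\rm LQR}}\le\min\Bigl\{2n,\ 3+\frac1\pi\log(8\kappa_0)\Bigr\}\,\gamma_\infty.
\end{equation}
The factor $2n$ cannot be lowered for any $n$. The coefficient $1/\pi$ cannot be lowered, whatever additive constant is used.
\end{corollary}

Thus $K_{\rm LQR}$ is admissible whenever $\gamma$ exceeds the right-hand side of \eqref{eq:lqr}. In this limit the theory becomes linear, and the two factors are the counterparts of the Enns--Glover bound and of Landau's bound on the partial sums of a bounded power series \cite{Landau}.

\subsection{Decreasing the Level in Stages}

For smaller $\gamma$, one may run PO to convergence at a sequence of levels, starting each run from the previous optimum. An earlier iteration that alternates between gains and levels is due to Scherer \cite{Scherer}. Call $\infty=\gamma_0>\gamma_1>\dots>\gamma_\ell=\gamma$ a \emph{continuation path} of length $\ell$ if
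\[
\hinf{K^*(\gamma_j)}<\gamma_{j+1},\qquad 0\le j<\ell.
\]
Let $\ell_n(s)$ be the supremum, over plants of order $n$, of the length of a shortest continuation path to $\gamma=\gamma_\infty/s$.

\begin{corollary}\label{cor:path}
For each $s\in(0,1)$ there is $c(s)>0$ such that, for all $n\ge4/s$,
\[
\frac{c(s)}{n}\Bigl(\frac{1+s}{1-s}\Bigr)^{2n}\le\ell_n(s)\le2+2\log(4n)\Bigl(\frac{1+s}{1-s}\Bigr)^{2n}.
\]
\end{corollary}

Even with the best choice of levels, reaching $2\gamma_\infty$ can therefore take $9^{n+o(n)}$ stages. This limitation concerns warm starts from optimal gains. It does not apply to other initialization methods, such as that of \cite{CuiBasarJiang}.

\section{An Illustrative Example}

Take $A=5/4$, $B=3/4$, $D=3/5$, $R=1$, and let $Q\downarrow0$. In the limit,
\[
\hinf{K}=\frac{3K/5}{1-|5/4-3K/4|},
\]
so $\gamma_\infty=1$, attained at $K=5/3$. For $\gamma=2$, the GARE gives $U^*=4/3$ and $K^*=5/7$. The achieved norm is $3/2$, and the bound \eqref{eq:dim} is $8/5$. The LQR gain is $3/5$ and achieves $9/5$, against the bound $2$ in \eqref{eq:lqr}. At the same ratio $s=1/2$, the worst-case relative margin falls from $0.2$ for $n=1$ to about $3.0\times10^{-4}$ for $n=4$ and $5.7\times10^{-10}$ for $n=10$.

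\section{Conclusion}

We have determined how close the risk-sensitive LQG gain can come to violating its $\mathcal{H}_\infty$ constraint. On the hyperbolic scale $\Phi$, the worst case is exactly $2n\artanh s$ for a given order, and asymptotically $\pi^{-1}\arcsin(s)\log\kappa$ for a given conditioning. These results yield sharp conditions for the admissibility of the LQR gain and an exponential lower bound for continuation in $\gamma$. The corresponding constants for output feedback are not addressed here.

\section*{Appendix A: Auxiliary Results}

Replacing $D$ by $D/\gamma$ and the level by $1$ leaves $P$, $U$, $K^*$, $\Phi$, $s$, $\kappa$, and the matrices in \eqref{eq:F} unchanged. We therefore take $\gamma=1$ and $\gamma_\infty=s$, except where $\gamma$ is displayed. For a stabilizing gain $K$, let
\[
T_K(\zeta):=\sum_{k\ge0}C_KA_K^kD\,\zeta^k,
\]
so that $\hinf{K}=\max_{|\zeta|=1}\norm{T_K(\zeta)}$. This is also the norm of the causal convolution operator $\mathbf{T}_K$ on $\ell_2$ with the same coefficients.

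\begin{lemma}\label{lm:identities}
For $K\in\mathcal{W}$, the matrix $F$ is similar to $A_K+DL$, and
\begin{equation}\label{eq:id1}
A_K^TUF+C_K^TC_y=U,\qquad F^TUF+C_y^TC_y=U+C_w^TC_w.
\end{equation}
In particular, $X_y-X_w=U\succ0$. If $K=K^*$, then also
\begin{equation}\label{eq:id2}
B^TUF+E^TC_y=0,\qquad A^TUF+C^TC_y=U.
\end{equation}
\end{lemma}
\begin{proof}
The definition of $U$ gives $D^TU=(I-D^TPD)^{-1}D^TP$. Hence $U=PM$ and $A_K+DL=MA_K$. Since $M=P^{-1}U$ is invertible, $F=A_KM$ is similar to $MA_K$.

Multiplying the first equation of \eqref{eq:ARE} on the right by $M$ gives the first identity in \eqref{eq:id1}. Multiplying the result on the left by $M^T$ gives the second. By \eqref{eq:gramians}, $U$ and $X_y-X_w$ then solve the same Lyapunov equation, so they are equal.

Finally, \eqref{eq:gain} says that $B^TUA_K+E^TC_K=0$. Multiplying by $M$ and using \eqref{eq:id1} yields \eqref{eq:id2}.
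\end{proof}

The next lemma explains why $\gamma_\infty$ appears in the bounds. At the saddle point, the worst-case disturbance is recovered from the output by the adjoint of \emph{any} stable closed loop.

\begin{lemma}\label{lm:dual}
Suppose either that $K\in\mathcal{W}$ and $K_0=K$, or that $K=K^*$ and $K_0$ is any stabilizing gain. Then, for all $\xi\in\mathbb{C}^n$,
\begin{equation}\label{eq:dual}
(C_wF^t\xi)_{t\ge0}=\mathbf{T}_{K_0}^H\,(C_yF^t\xi)_{t\ge0}.
\end{equation}
Consequently, $X_w\preceq\hinf{K}^2X_y$. If $K=K^*$, then
\begin{equation}\label{eq:order}
X_w\preceq s^2X_y,\qquad (1-s^2)X_y\preceq U\preceq\frac{X_0}{1-s^2},
\end{equation}
where $X_0$ is the observability Gramian of $(C_{K_0},A_{K_0})$.
\end{lemma}
\begin{proof}
In both cases, Lemma \ref{lm:identities} gives $A_{K_0}^TUF+C_{K_0}^TC_y=U$. Since $A_{K_0}$ and $F$ are stable,
\begin{equation}\label{eq:cross}
U=\sum_{k\ge0}(C_{K_0}A_{K_0}^k)^TC_yF^k.
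\end{equation}
Multiplying by $D^T$ on the left and by $F^t\xi$ on the right proves \eqref{eq:dual}. Taking $\ell_2$ norms gives $X_w\preceq\hinf{K_0}^2X_y$. For $K=K^*$, the infimum over $K_0$ gives $X_w\preceq s^2X_y$, and hence $U\succeq(1-s^2)X_y$. Lastly, \eqref{eq:cross} and the Cauchy--Schwarz inequality give
\[
(\xi^HU\xi)^2\le(\xi^HX_0\xi)(\xi^HX_y\xi)\le(\xi^HX_0\xi)(\xi^HU\xi)/(1-s^2).\qedhere
\]
\end{proof}

For $|\zeta|\le1$, define
\begin{equation}\label{eq:yw}
\by(\zeta):=C_y(I-\zeta F)^{-1}D,\qquad \bw(\zeta):=I+C_w(I-\zeta F)^{-1}D,\qquad \Pi:=\bw(0)=I+D^TUD.
\end{equation}

\begin{lemma}\label{lm:graph}
For $K\in\mathcal{W}$ and $|\zeta|=1$, we have $T_K\bw=\by$ and $\bw^H\bw-\by^H\by=\Pi$. Therefore
\begin{equation}\label{eq:graph}
\sinh\Phi(K)=\max|\by(\zeta)\rho|,\qquad \cosh\Phi(K)=\max|\bw(\zeta)\rho|,
\end{equation}
where the maxima are over $|\zeta|=1$ and $\rho\in\mathbb{C}^q$ with $\rho^H\Pi\rho=1$.
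\end{lemma}
\begin{proof}
Let $\eta=(I-\zeta F)^{-1}D$, so that $\zeta F\eta=\eta-D$. Then
\[
(I-\zeta A_K)M\eta=\eta+DC_w\eta-\zeta F\eta=D\bw,
\]
which gives $T_K\bw=C_KM\eta=\by$. By \eqref{eq:id1},
\[
\bw^H\bw-\by^H\by=I+D^TU\eta+\eta^HUD+(\eta-D)^HU(\eta-D)-\eta^HU\eta=\Pi.
\]
Hence $\bw(\zeta)$ is invertible, and $\norm{T_K(\zeta)}$ is the maximum of $|\by\rho|/|\bw\rho|$. Since $|\bw\rho|^2-|\by\rho|^2=1$ when $\rho^H\Pi\rho=1$, \eqref{eq:graph} follows.
\end{proof}

The last auxiliary result covers the limiting cases $Q=0$ and $\gamma=\infty$. In the latter case, $\gamma^2I-D^TPD\succ0$ is read as $I-\gamma^{-2}D^TPD\succ0$.

\begin{lemma}\label{lm:ift}
Suppose that the GARE has a stabilizing solution for some $Q\succeq0$ and $\gamma^{-2}\ge0$. Then this solution extends to a locally unique continuous branch of stabilizing solutions for nearby $(Q,\gamma^{-2})$. In particular, $P^*\to P_{\rm LQR}$ and $K^*\to K_{\rm LQR}$ as $\gamma\to\infty$.
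\end{lemma}
\begin{proof}
By the matrix inversion lemma, the GARE reads
\begin{equation}\label{eq:GAREinv}
P=Q+A^T(U^{-1}+BR^{-1}B^T)^{-1}A,\qquad U^{-1}=P^{-1}-\gamma^{-2}DD^T.
\end{equation}
The derivative of the first right-hand side with respect to $P$ is $X\mapsto(A_K+DL)^TX(A_K+DL)$, whose spectral radius is less than $1$. The implicit function theorem therefore applies. The conditions that define a stabilizing solution are open, so they persist along the branch.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:dim}}

For a vector $v=(v^1;v^2)$ split into two blocks, let $\nu(v):=|v^1|+|v^2|$, and let $J:=\diag(I,-I)$ be split in the same way. A matrix $\Theta$ is $J$-unitary if $\Theta^HJ\Theta=J$.

\begin{lemma}\label{lm:product}
Let $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ with $0\le\sigma_k<1$. Let $G\in\mathbb{C}^{n\times n}$ and $\Psi=(\Psi_1;\Psi_2)$ satisfy
\begin{equation}\label{eq:twolyap}
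G+G^H=\Psi_1^H\Psi_1\succ0,\qquad \Sigma^2G+G^H\Sigma^2=\Psi_2^H\Psi_2.
\end{equation}
Put $Z:=(I-\Sigma^2)G$. Then $\Theta:=I-\Psi Z^{-1}\Psi^HJ$ is $J$-unitary, and for all $v$,
\[
\nu(\Theta v)\le\exp\Bigl(2\sum_{k=1}^n\artanh\sigma_k\Bigr)\nu(v).
\]
\end{lemma}
\begin{proof}
Since $G+G^H\succ0$, every leading principal submatrix of $G$ is invertible. Hence there is a unit upper triangular $V$ such that $GV$ is lower triangular. Let $g_k$ be the diagonal entries of $GV$. Then $V^HGV$, $V^H\Sigma^2GV$, and $\tilde Z:=V^HZV$ are all lower triangular, with diagonal entries $g_k$, $\sigma_k^2g_k$, and $(1-\sigma_k^2)g_k$, respectively.

Let $c_k=(c_k^1;c_k^2)$ be the $k$th column of $\Psi V$. From \eqref{eq:twolyap} and its consequence $Z+Z^H=\Psi^HJ\Psi$,
\begin{equation}\label{eq:columns}
|c_k^1|^2=2\re g_k>0,\qquad |c_k^2|=\sigma_k|c_k^1|,\qquad \tilde Z_{kl}=c_k^HJc_l\quad(k>l).
\end{equation}
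Given $v_0$, let $b:=\tilde Z^{-1}(\Psi V)^HJv_0$ and $v_k:=v_0-\sum_{l\le k}b_lc_l$, so that $v_n=\Theta v_0$. By \eqref{eq:columns}, the $k$th row of the triangular system for $b$ is $\tilde Z_{kk}b_k=c_k^HJv_{k-1}$. It follows that
\[
\Theta=\Theta_n\cdots\Theta_1,\qquad \Theta_k:=I-c_kc_k^HJ/\tilde Z_{kk}.
\]

Fix $k$ and put $a_k:=\artanh\sigma_k$, $e:=(c_k^1;0)/|c_k^1|$, and $f:=(0;c_k^2)/|c_k^2|$. Let $Y$ act as
$\left[\begin{smallmatrix}\cosh a_k&\sinh a_k\\ \sinh a_k&\cosh a_k\end{smallmatrix}\right]$
on the span of $e,f$, and as the identity on its orthogonal complement. If $\sigma_k=0$, take $Y=I$. The matrix $Y$ is $J$-unitary. The diagonal blocks of $Y^{\pm1}$ have norm at most $\cosh a_k$, and the off-diagonal blocks have norm $\sinh a_k$. Thus $\nu(Y^{\pm1}v)\le\exp(a_k)\nu(v)$.

By \eqref{eq:columns}, $c_k^HJc_k=(1-\sigma_k^2)(g_k+\bar g_k)$ and $Ye=c_k/(c_k^HJc_k)^{1/2}$. Also, $e^HY^{-1}=(Ye)^HJ$. Therefore
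\[
\Theta_k=Y\bigl[I-(1+\bar g_k/g_k)\,ee^H\bigr]Y^{-1}.
\]
The middle factor is unitary and block diagonal, so it is $J$-unitary and preserves $\nu$. Hence $\Theta_k$ is $J$-unitary and increases $\nu$ by a factor of at most $\exp(2a_k)$. Taking the product over $k$ completes the proof.
\end{proof}

\textbf{Proof of Theorem \ref{thm:dim}.}
Lemma \ref{lm:dual} gives $\sigma_1\le\hinf{K}<1$, and $\sigma_1\le s$ when $K=K^*$. It remains to prove the upper bound in \eqref{eq:sum}.

Choose state coordinates in which $X_y=I$ and $X_w=\Sigma^2$, so that $U=I-\Sigma^2$. Fix $|\zeta|=1$ and set
\[
G:=I-\zeta F,\qquad \Psi_1:=(C_y;G),\qquad \Psi_2:=(C_w;\Sigma G).
\]
For every symmetric $X$, we have $XG+G^HX=X-F^TXF+G^HXG$. Together with \eqref{eq:gramians} and the invertibility of $G$, this verifies \eqref{eq:twolyap}.

For $\rho\ne0$, let $v$ have the blocks $v^1=0$ and $v^2=(\rho;0)$. Then $\Psi^HJv=-UD\rho$ and $Z=UG$, so
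\[
\tilde v:=\Theta v=v+\Psi G^{-1}D\rho.
\]
In particular, $\by(\zeta)\rho$ is a subvector of $\tilde v^1$. Since $\Theta$ is $J$-unitary, there is $\phi\ge0$ with $|\tilde v^1|=|\rho|\sinh\phi$ and $|\tilde v^2|=|\rho|\cosh\phi$. Then $\nu(\tilde v)=e^{\phi}\nu(v)$, and Lemma \ref{lm:product} gives $\phi\le2\sum_k\artanh\sigma_k$. Hence
\[
|\by(\zeta)\rho|\le|\rho|\sinh\Bigl(2\sum_k\artanh\sigma_k\Bigr).
\]
Since $\Pi\succeq I$, the normalization $\rho^H\Pi\rho=1$ implies $|\rho|\le1$. The result follows from \eqref{eq:graph}. \hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{thm:dimsharp}}

For $\theta\in(0,1)$ and $1\le k\le n$, let
\[
\lambda_k:=\frac{1-\theta^k}{1+\theta^k},\qquad d_k:=\sqrt{1-\lambda_k^2}=\frac{2\theta^{k/2}}{1+\theta^k},\qquad
\Lambda:=\diag(\lambda_k),\qquad \Xi:=\diag\bigl((-1)^k\bigr).
\]
Consider the plant
\[
A=\Lambda^{-1},\qquad B=A\Xi d,\qquad D=d,\qquad y_t=(\sqrt\epsilon\,x_t;u_t),
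\]
which satisfies Assumption \ref{ass} for $\epsilon>0$. Write $\tau:=1/\gamma$, so that the normalized disturbance matrix is $\tau d$. Fix $\tau_1<1$ and let $\tau\in[0,\tau_1]$.

\emph{Step 1: the solution for $\epsilon=0$.}
The solution of $\Gamma=\Lambda\Gamma\Lambda+dd^T$ is
\[
\Gamma_{kl}=\frac{2\theta^{(k+l)/2}}{\theta^k+\theta^l},
\]
which tends to $I$ as $\theta\to0$. For small $\theta$, we may therefore define positive definite matrices $U$ and $P$ by
\[
U^{-1}:=\Xi\Gamma\Xi-\tau^2\Gamma,\qquad P^{-1}:=U^{-1}+\tau^2dd^T.
\]
From $A\Gamma A=\Gamma+Add^TA$ we get $AP^{-1}A=U^{-1}+BB^T$, which is \eqref{eq:GAREinv} with $Q=0$. The identities \eqref{eq:id2} are purely algebraic and remain valid for $C=0$. They give $UF=\Lambda U$ and $E^TC_y=-d^T\Xi U$. Thus $F$ is stable, and the solution is stabilizing. Moreover,
\begin{equation}\label{eq:yone}
\tau^{-1}E^T\by(1)=E^TC_y(I-F)^{-1}d=-d^T\Xi(I-\Lambda)^{-1}Ud,
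\end{equation}
where the middle expression defines the left-hand side at $\tau=0$.

\emph{Step 2: separation of the time scales.}
Let $W:=\diag(\theta^{k/2})$. Since $d_k/(1-\lambda_k)=\theta^{-k/2}$, the right-hand side of \eqref{eq:yone} equals
\[
-\one^T\Xi\,(W^{-1}U^{-1}W)^{-1}\,W^{-1}d.
\]
Let $S$ be the $n\times n$ lower shift. The entries of $W^{-1}\Gamma W$ are $2\theta^l/(\theta^k+\theta^l)$. As $\theta\to0$, therefore,
\[
W^{-1}\Gamma W\to I+2S+2S^2+\dots=(I+S)(I-S)^{-1},\qquad W^{-1}d\to2\cdot\one.
\]
Since $\Xi S\Xi=-S$, it follows that $(W^{-1}U^{-1}W)^{-1}\to f(S)$ uniformly in $\tau\in[0,\tau_1]$. Here, with $a:=\artanh\tau$,
\[
f(z)=\Bigl(\frac{1-z}{1+z}-\tau^2\,\frac{1+z}{1-z}\Bigr)^{-1}=\frac{1-z^2}{(1-\tau^2)(1-2z\cosh2a+z^2)}.
\]
The $k$th entry of $f(S)\one$ is $[z^{k-1}]\,f(z)/(1-z)$. The generating function of the Chebyshev polynomials of the second kind gives
\[
(-1)^n\,\one^T\Xi f(S)\one=[z^{n-1}]\frac{f(z)}{1-z^2}=\frac{\sinh2na}{(1-\tau^2)\sinh2a}=\frac{\sinh2na}{2\tau}.
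\]
In addition, $\Pi=1+\tau^2d^TUd\to1$, because $d\to0$ and $U$ stays bounded. Hence, uniformly on $[0,\tau_1]$,
\begin{equation}\label{eq:limit}
\frac{|E^T\by(1)|}{\tau\sqrt\Pi}\ \longrightarrow\ \omega(\tau):=\frac{\sinh(2n\artanh\tau)}{\tau},\qquad \omega(0):=2n.
\end{equation}

\emph{Step 3: restoring $Q\succ0$.}
Fix a small $\theta$. By Lemma \ref{lm:ift} and the compactness of $[0,\tau_1]$, for small $\epsilon>0$ the GARE has a stabilizing solution for every $\tau\in[0,\tau_1]$. As $\epsilon\to0$, these solutions converge uniformly to those of Step 1. By Lemma \ref{lm:standard}, they are the optimal solutions and $\gamma_\infty<1/\tau_1$.

Let $\tau_1\uparrow1$, choosing first $\theta$ and then $\epsilon$ small enough. This yields a sequence of plants that satisfy Assumption \ref{ass}, for which $\limsup\gamma_\infty\le1$ and \eqref{eq:limit} holds locally uniformly on $[0,1)$. By \eqref{eq:graph}, along this sequence,
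\[
\sinh\Phi^*\ge(1-o(1))\,\tau\,\omega(\tau)\quad\text{locally uniformly in }\tau\in[0,1).
\]
Comparison with Theorem \ref{thm:dim} at $\tau=1/2$ forces $\gamma_\infty\to1$. Since $s=\gamma_\infty\tau$ and $\omega$ is continuous and positive, a plant far enough along the sequence satisfies, for all $s\le1-\varepsilon$,
\[
\sinh\Phi^*\ge\Bigl(1-\frac{\varepsilon}{2n}\Bigr)\sinh(2n\artanh s)\ge\sinh\bigl((2n-\varepsilon)\artanh s\bigr).
\]
The last step uses the convexity of $\sinh$ on $[0,\infty)$. \hfill$\square$

\section*{Appendix D: Proof of Theorem \ref{thm:cond}}

Let $K=K^*$ and $a:=\artanh s$. Fix $\rho$ with $\rho^H\Pi\rho=1$, and write $y(\zeta):=\by(\zeta)\rho$ and $w(\zeta):=\bw(\zeta)\rho$. We first bound $w$ inside the unit disc, and then compare its values there with its values on the circle. Both steps use the implication
\begin{equation}\label{eq:coshineq}
\cosh\phi-\tanh(a')\sinh\phi\le\cosh b\quad\Longrightarrow\quad\phi\le b+2a'\qquad(\phi,a',b\ge0).
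\end{equation}
It holds because the hypothesis gives $\cosh(\phi-a')\le\cosh a'\cosh b\le\cosh(a'+b)$.

\begin{lemma}\label{lm:interior}
If $|\zeta|=r<1$, then
\[
|w(\zeta)|\le\cosh\Bigl(a+\frac{\arcsin s}{\pi}\log\frac{4}{1-r}\Bigr).
\]
\end{lemma}
\begin{proof}
Take a stabilizing $K_0$ with $s_0:=\hinf{K_0}<1$, and let $\beta:=\arcsin s_0$. On the unit circle, define the scalar function
\[
g:=2\,(w-T_{K_0}^Hy)^Hw-1.
\]
By \eqref{eq:dual} with $\xi=D\rho$, the Fourier series of $w-T_{K_0}^Hy$ has no positive powers, and its constant term is $\rho$. Hence $g$ extends analytically to the closed disc, with $g(0)=2\rho^H\Pi\rho-1=1$. On the circle, Lemma \ref{lm:graph} allows us to write $|y|=\sinh\phi$ and $|w|=\cosh\phi$. Then
\begin{equation}\label{eq:disc}
|g-\cosh2\phi|=2|y^HT_{K_0}w|\le\sin\beta\,\sinh2\phi.
\end{equation}

Let $\Omega$ be the open convex region that contains $1$ and is bounded by the hyperbola branch $\{\cosh(t+\mathrm{i}\beta)\mid t\in\mathbb{R}\}$. Every real $c\ge1$ lies in $\Omega$, and
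\[
|\cosh(t+\mathrm{i}\beta)-c|^2=(\cosh t-c\cos\beta)^2+(c^2-1)\sin^2\beta.
\]
Taking $c=\cosh2\phi$ shows that the disc in \eqref{eq:disc} lies in $\overline\Omega$. By convexity and the Poisson formula, $g$ maps the closed unit disc into $\overline\Omega$. By the open mapping theorem and $g(0)=1$, it maps the open disc into $\Omega$.

The function $\frac{4\beta}{\pi}\artanh$ is an odd conformal map of the disc onto the strip $|\operatorname{Im}z|<\beta$. The function $\cosh$ maps this strip onto $\Omega$ and identifies only opposite points. Hence
\[
p(z):=\cosh\Bigl(\frac{4\beta}{\pi}\artanh\sqrt z\Bigr)
\]
is a conformal map of the disc onto $\Omega$, with $p(0)=1$ and nonnegative Taylor coefficients. The Schwarz lemma applied to $p^{-1}\circ g$ gives
\begin{equation}\label{eq:gupper}
|g(\zeta)|\le p(r)\le\cosh\Bigl(\frac{2\beta}{\pi}\log\frac{4}{1-r}\Bigr).
\end{equation}

On the other hand, \eqref{eq:disc} implies $\re g\ge\chi(|y|^2)$ on the circle, where $\chi(t):=1+2t-2s_0\sqrt{t(1+t)}$ is convex. Define $\psi\ge0$ by letting $\sinh^2\psi$ be the Poisson average of $|y|^2$ at $\zeta$. Jensen's inequality gives
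\[
\re g(\zeta)\ge\cosh2\psi-s_0\sinh2\psi,\qquad |w(\zeta)|^2\le1+\sinh^2\psi=\cosh^2\psi.
\]
By \eqref{eq:gupper} and \eqref{eq:coshineq}, $\psi\le\artanh s_0+\frac\beta\pi\log\frac4{1-r}$. Letting $s_0\to s$ completes the proof.
\end{proof}

\begin{lemma}\label{lm:boundary}
Let $\mu:=\sqrt{1-(1-s^2)/\kappa}$. If $|\zeta|=1$, then $|w(\zeta)-w(\mu\zeta)|\le s\sinh\Phi^*$.
\end{lemma}
\begin{proof}
Write $|\xi|_y:=(\xi^HX_y\xi)^{1/2}$. Since $M^TPM=U+C_w^TC_w\succeq U$, \eqref{eq:order} gives
\[
C_y^TC_y\succeq M^TQM\succeq\kappa^{-1}M^TPM\succeq\kappa^{-1}(1-s^2)X_y.
\]
By \eqref{eq:gramians}, $|F\xi|_y\le\mu|\xi|_y$ for all $\xi$.

Put $\xi_\mu:=(I-\mu\zeta F)^{-1}D\rho$ and $\xi_1:=(I-\zeta F)^{-1}D\rho$. For $t\ge0$, the vector $C_yF^t\xi_\mu$ is the $t$th Fourier coefficient of $z\mapsto y(z)\sum_{k\ge0}(\mu\zeta)^kz^{-k}$. Parseval's identity and \eqref{eq:graph} give
\[
|\xi_\mu|_y\le(1-\mu^2)^{-1/2}\sinh\Phi^*.
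\]
The resolvent identity can be written in two ways:
\[
\xi_1-\xi_\mu=(1-\mu)\zeta F(I-\zeta F)^{-1}\xi_\mu=(1-\mu)\zeta F(I-\mu\zeta F)^{-1}\xi_1.
\]
The first form gives $|\xi_1|_y\le(1+\mu)|\xi_\mu|_y$. The second form, the Cauchy--Schwarz inequality, and $X_w\preceq s^2X_y$ give
\[
|w(\zeta)-w(\mu\zeta)|\le(1-\mu)\sum_{t\ge0}\mu^t|C_wF^{t+1}\xi_1|
\le\frac{(1-\mu)\,s\,|\xi_1|_y}{\sqrt{1-\mu^2}}\le s\sinh\Phi^*.\qedhere
\]
\end{proof}

\textbf{Proof of Theorem \ref{thm:cond}.}
Choose $\rho$ and $\zeta$ attaining $|w(\zeta)|=\cosh\Phi^*$ in \eqref{eq:graph}. Since $1-\mu\ge(1-s^2)/(2\kappa)$, Lemmas \ref{lm:interior} and \ref{lm:boundary} give
\[
\cosh\Phi^*-s\sinh\Phi^*\le|w(\mu\zeta)|\le\cosh\Bigl(a+\frac{\arcsin s}{\pi}\log\frac{8\kappa}{1-s^2}\Bigr).
\]
Now \eqref{eq:cond} follows from \eqref{eq:coshineq}. \hfill$\square$

\section*{Appendix E: Proof of Theorem \ref{thm:condsharp}}

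We first express $\bw$ through an open-loop problem. For $w\in\ell_2$, let $\mathcal{Y}(w)$ be the set of sequences $(y_{t+1})_{t\ge0}$ produced by square-summable trajectories of \eqref{eq:plant} with disturbance $w$, $x_0=0$, and $u_0=0$. The controls $u_1,u_2,\dots$ may depend on all of $w$.

\begin{lemma}\label{lm:openloop}
Let $q=1$ and $K=K^*$. There is a self-adjoint operator $\mathcal{S}$ on $\ell_2$ with $0\preceq\mathcal{S}\preceq s^2I$ such that
\[
\langle w,\mathcal{S}w\rangle=\inf_{y\in\mathcal{Y}(w)}\norm{y}_2^2.
\]
The sequence of Taylor coefficients of $\bw$ is $\hat w=(I-\mathcal{S})^{-1}e_0$. Consequently,
\begin{equation}\label{eq:lower}
\cosh\Phi^*\ge\sqrt{1-s^2}\,\sum_{t\ge0}\hat w_t.
\end{equation}
\end{lemma}
\begin{proof}
For every stabilizing $K_0$, we have $\mathcal{Y}(w)=\mathbf{T}_{K_0}w+\mathcal{Y}(0)$. Hence the infimum is at most $s^2\norm{w}_2^2$. It is represented by $\mathcal{S}=\mathbf{T}_K^H\mathcal{P}\mathbf{T}_K$, where $\mathcal{P}$ is the orthogonal projection onto $\mathcal{Y}(0)^\perp$.

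Let $\hat y_t:=C_yF^tD$. Along a trajectory with $w=0$, \eqref{eq:id2} gives
\[
y_{t+1}^T\hat y_t=x_{t+1}^TUF^tD-x_{t+2}^TUF^{t+1}D.
\]
Summing over $t$ and using $x_1=0$ shows that $\mathcal{P}\hat y=\hat y$. Lemma \ref{lm:graph} gives $\mathbf{T}_K\hat w=\hat y$, and \eqref{eq:dual} gives $\mathbf{T}_K^H\hat y=\hat w-e_0$. Thus $\mathcal{S}\hat w=\hat w-e_0$. Finally, $\Pi=\hat w_0\le1/(1-s^2)$, and \eqref{eq:lower} follows from \eqref{eq:graph} at $\zeta=1$.
\end{proof}

Fix $s_0\in(0,\bar s)$, and put $c:=s_0/\pi$ and $\alpha:=(\arcsin s_0)/\pi\in(0,\frac12)$. Constants in this appendix may depend on $s_0$ and $\bar s$. For a large integer $N$, let
\[
h_j:=\frac cj\Bigl(1-\frac{|j|}{N+1}\Bigr)\quad(1\le|j|\le N),\qquad h_j:=0\quad\text{otherwise}.
\]
Let $H:=(h_{i+t+1})_{i,t\ge0}$, $b_N:=\sum_{j\ge1}h_j=c\log N+O(1)$, and $\epsilon:=1/(N\log^3N)$. Consider the plant with states $x^{(-N)},\dots,x^{(N)}$ and
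\begin{equation}\label{eq:chain}
x^{(1)}_{t+1}=u_t+h_1w_t,\qquad x^{(j)}_{t+1}=x^{(j-1)}_t+h_jw_t\ \ (j\ne1),\qquad
y_t=\bigl(x^{(N)}_t;\sqrt\epsilon\,x_t;\sqrt\epsilon\,u_t\bigr),
\end{equation}
where $x^{(-N-1)}:=0$. Its matrix $A$ is nilpotent, and Assumption \ref{ass} holds.

\begin{lemma}\label{lm:chain}
For the plant \eqref{eq:chain}, $\gamma_\infty\le s_0+o(1)$ as $N\to\infty$. For large $N$ and $\gamma=1$, both $\kappa$ and $\kappa_0$ are $O(N\log^3N)$, and $\mathcal{S}\ge H^2\ge0$ entrywise.
\end{lemma}
\begin{proof}
Let $K_0$ be the gain that realizes $u_t=x_t^{(0)}$. The closed loop is a pure shift, and from zero initial state $x^{(j)}_{t+1}=\sum_{l\le j}h_lw_{t-j+l}$. The function $\sum_jh_je^{\mathrm{i}j\vartheta}$ is a Fej\'er mean of $\mathrm{i}c(\pi-\vartheta)$, $0<\vartheta<2\pi$, so its modulus is at most $s_0$. This bounds the gain from $w$ to $x^{(N)}$. The gain to any state, and to $u$, is at most $2b_N$. Hence
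\[
\gamma_\infty^2\le s_0^2+4\epsilon(2N+2)b_N^2=s_0^2+o(1).
\]
In the free motion, each initial coordinate passes through each position at most once. Thus $X_0\preceq(1+\epsilon(2N+2))I$. We have $P^*\preceq U^*\preceq X_0/(1-s^2)$ by \eqref{eq:order}, and $P_{\rm LQR}\preceq X_0$ by the optimality of the LQR. Since $Q\succeq\epsilon I$, the bounds on $\kappa$ and $\kappa_0$ follow.

It remains to compute $\langle w,\mathcal{S}w\rangle$ for finitely supported $w$. The states $x^{(j)}_t$ with $j\le0$ are linear forms in $w$ with nonpositive coefficients. For $j\ge1$, group the states $x^{(j)}_{j-i}$ according to $i$.

If $0\le i<j$, then $x^{(j)}_{j-i}=\sum_{l=i+1}^jh_lw_{l-i-1}$. This form does not involve the control, has nonnegative coefficients, and equals $(Hw)_i$ when $j=N$.

If $i<0$, then $x^{(j)}_{j-i}=u_{-i}+f_j$, where $f_j:=\sum_{l=1}^jh_lw_{l-i-1}$. The control $u_{-i}$ occurs in no other group. With $f_0:=0$ and positive weights $\pi_j$, the least cost of the group, including the cost of $u_{-i}$, is
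\[
\min_u\sum_{j=0}^N\pi_j(u+f_j)^2=\frac{\sum_{j<k}\pi_j\pi_k(f_k-f_j)^2}{\sum_j\pi_j}.
\]
Each form $f_k-f_j$ has nonnegative coefficients, and only finitely many of the minimizing controls are nonzero.

Hence $\langle w,\mathcal{S}w\rangle-\norm{Hw}_2^2$ is a sum of squares of linear forms, each with coefficients of a single sign. Its matrix is therefore entrywise nonnegative.
\end{proof}

\begin{lemma}\label{lm:hilbert}
The sequence $v:=\sum_{k\ge0}H^ke_0$ satisfies $\sum_tv_t\ge c_1N^\alpha$, where $c_1>0$ is independent of $N$.
\end{lemma}
\begin{proof}
Let $\bar H:=(c/(i+t+1))_{i,t\ge0}$. Since $0\le H\le\bar H$, Hilbert's inequality gives $\norm{H}\le s_0$. Hence $v$ is well defined and finitely supported, and $v\ge e_0$.

For $0<b\le\frac12$, let $p^b_t:=(t+1)^{-b}$. Comparison with the integral $\int_0^\infty t^{-b}(i+1+t)^{-1}dt=\pi p_i^b/\sin\pi b$ gives
\[
-\frac{2c}{i+1}\le(\bar Hp^b)_i-\frac{s_0}{\sin\pi b}\,p^b_i\le\frac{c}{i+1}.
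\]
Put $\varphi:=p^\alpha-\lambda p^{1/2}$ with $\lambda\ge1$. Since $\sin\pi\alpha=s_0$,
\[
(\bar H\varphi-\varphi)_i\ge-\frac{2c}{i+1}+\lambda\Bigl(\frac{1-s_0}{\sqrt{i+1}}-\frac{c}{i+1}\Bigr).
\]
This is nonnegative whenever $(1-s_0)\sqrt{i+1}\ge3c$. Fix $\lambda$ so large that $\varphi_i\le0$ at the finitely many other indices.

The positive part $\varphi^+$ is nonzero because $\alpha<\frac12$, and it satisfies $\varphi_0^+=0$ and $\bar H\varphi^+\ge\varphi^+$. With $c_0:=(\bar H\varphi^+)_0>0$, this gives $(I-\bar H)\varphi^+\le-c_0e_0$.

Let $\hat\varphi$ be $\varphi^+$ with the entries $t\ge N$ set to zero. All entries of $\bar H-H$ are at most $c/(N+1)$, and $\varphi^+\le p^\alpha$. Thus, for every $i$,
\[
(\bar H\varphi^+-H\hat\varphi)_i\le\frac{c}{N+1}\sum_{t<N}(t+1)^{-\alpha}+c\sum_{t\ge N}(t+1)^{-1-\alpha}\le c_2N^{-\alpha}
\]
for a constant $c_2$. Hence $(I-H)\hat\varphi\le-c_0e_0+c_2N^{-\alpha}\one$. Pairing with $v\ge e_0$ and using the symmetry of $H$, we obtain
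\[
0=\hat\varphi_0=\langle v,(I-H)\hat\varphi\rangle\le-c_0+c_2N^{-\alpha}\sum_tv_t.\qedhere
\]
\end{proof}

\textbf{Proof of Theorem \ref{thm:condsharp}.}
The right-hand side of \eqref{eq:cond} increases with $s$ and $\kappa$, which gives the upper limit.

For the lower limit, take the plant \eqref{eq:chain} with $\gamma=1$ and $N$ large, so that $s\le\bar s$. Lemmas \ref{lm:openloop} and \ref{lm:chain} give
\[
\hat w=\sum_{k\ge0}\mathcal{S}^ke_0\ge\sum_{k\ge0}H^{2k}e_0,
\]
and hence $v\le(I+H)\hat w$. The column sums of $H$ are at most $b_N$. By \eqref{eq:lower} and Lemma \ref{lm:hilbert},
\[
\cosh\Phi^*\ge\frac{c_1\sqrt{1-\bar s^2}}{1+b_N}\,N^\alpha,\qquad\text{so}\qquad \Phi^*\ge\alpha\log N-O(\log\log N).
\]
By Lemma \ref{lm:chain}, we can choose $N$ with $\kappa\le\bar\kappa$ and $\log N=(1-o(1))\log\bar\kappa$. The lower limit is therefore at least $\alpha$. Letting $s_0\uparrow\bar s$ completes the proof. \hfill$\square$

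\section*{Appendix F: Proofs of Corollaries \ref{cor:lqr} and \ref{cor:path}}

\textbf{Proof of Corollary \ref{cor:lqr}.}
By Lemma \ref{lm:ift}, as $\gamma\to\infty$ we have $\gamma\Phi^*\to\hinf{K_{\rm LQR}}$ and $\kappa\to\kappa_0$. Both $\gamma\artanh s$ and $\gamma\arcsin s$ tend to $\gamma_\infty$. Thus Theorems \ref{thm:dim} and \ref{thm:cond} give \eqref{eq:lqr}, and the plant of Theorem \ref{thm:dimsharp} satisfies $\hinf{K_{\rm LQR}}\ge(2n-\varepsilon)\gamma_\infty$.

For the coefficient $1/\pi$, take the plant \eqref{eq:chain} with $N$ so large that $\gamma_\infty<1$. At a level $\gamma>1$, the operator in Lemma \ref{lm:openloop} is $\gamma^{-2}\mathcal{S}$. Since
\[
\one^TH^2e_0=\sum_{1\le i\le j}h_ih_j\ge b_N^2/2,
\]
we have $\sum_t\hat w_t\ge1+\gamma^{-2}b_N^2/2$. By \eqref{eq:lower}, $\cosh^2\Phi^*\ge(1-\gamma^{-2})(1+\gamma^{-2}b_N^2)$. Subtracting $1$, multiplying by $\gamma^2$, and letting $\gamma\to\infty$ gives $\hinf{K_{\rm LQR}}^2\ge b_N^2-1$. By Lemma \ref{lm:chain},
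\[
\frac{\hinf{K_{\rm LQR}}}{\gamma_\infty}\ge\Bigl(\frac1\pi-o(1)\Bigr)\log N,\qquad \log\kappa_0\le(1+o(1))\log N.
\]
This proves the last assertion. \hfill$\square$

\medskip
\textbf{Proof of Corollary \ref{cor:path}.}
Let $\varrho:=(1+s)/(1-s)$ and $s_j:=\gamma_\infty/\gamma_j$, and let $\Phi_j$ be the value of $\Phi^*$ at level $\gamma_j$. The conditions on a continuation path are $s_1<\gamma_\infty/\hinf{K_{\rm LQR}}$ and
\begin{equation}\label{eq:step}
s_{j+1}-s_j<s_j(\coth\Phi_j-1)=\frac{2s_j}{e^{2\Phi_j}-1},\qquad j\ge1.
\end{equation}

For the upper bound, take $s_1=1/(4n)$ and $s_{j+1}=\min\{s,(1+\varrho^{-2n})s_j\}$. The first step is allowed by Corollary \ref{cor:lqr}. The others satisfy \eqref{eq:step}, because $e^{2\Phi_j}\le\varrho^{2n}$ by Theorem \ref{thm:dim}. Since $\log(1+\varrho^{-2n})\ge\varrho^{-2n}/2$, the length is at most $2+2\varrho^{2n}\log(4n)$.

For the lower bound, take the plant of Theorem \ref{thm:dimsharp} with $\varepsilon=1-s$, and consider any continuation path. Then $\Phi_j\ge(2n-1)\artanh s_j\ge ns_j$, and $s_1<1/n$. By \eqref{eq:step}, each further increment is less than $s_j/\Phi_j\le1/n$. Hence some $s_j$ lies in $[s-2/n,\,s-1/n)$.

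From that index on, $\Phi_j\ge ns/2\ge2$ and
\[
2\Phi_j\ge2(2n-1)\Bigl(\artanh s-\frac{2}{n(1-s^2)}\Bigr)\ge2n\log\varrho-c_3(s)
\]
for a constant $c_3(s)$. By \eqref{eq:step}, each remaining increment is at most $4e^{c_3(s)}\varrho^{-2n}$. These increments sum to more than $1/n$, so there are at least $e^{-c_3(s)}\varrho^{2n}/(4n)$ of them. \hfill$\square$

\end{document}
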